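\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{Equilibrium Propagation and Recurrent Backpropagation\\
as a Column and a Row of One Symmetric Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Equilibrium Propagation and Recurrent Backpropagation are two ways of training a network
whose prediction is read at a fixed point.
Scellier and Bengio proved that they agree throughout the second phase:
the temporal derivatives measured by the former are the error derivatives computed by the latter.
Their proof derives a system of differential equations for each algorithm and compares the two systems.

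We give a shorter proof, in which neither system has to be derived.
When the state, the parameters and the influence parameter are treated as one variable,
the two processes are the last column and the last row of the same Jacobian matrix.
One application of the chain rule shows that this matrix is symmetric.
\end{abstract}


\section{Introduction}

A network trained by backpropagation needs a second circuit to carry its error derivatives,
and it is doubtful that the brain has one \citep{crick}.
\citet{hinton} suggested that the rate of change of neural activity could carry them instead.
For networks that descend an energy function,
\citet[Theorem 3]{sb19} turned this suggestion into an exact identity.
Our purpose is to prove their identity more simply.

Section \ref{sec:setting} fixes the model and the assumptions.
Sections \ref{sec:rbp} and \ref{sec:ep} define the two sides of the identity,
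one coming from \textit{Recurrent Backpropagation} \citep{almeida,pineda}
and the other from \textit{Equilibrium Propagation} \citep{sb17}.

The earlier proofs known to us analyze these two sides separately.
\citet{sb19} first establish a backward Kolmogorov equation.
They then verify two initial conditions and two differential equations for each algorithm,
and conclude by uniqueness of solutions.
\citet{vector} extend this analysis to general vector fields,
and \citet{ernoult} carry it out in discrete time by comparing two sets of recurrences.
The general theory of \citet{bosch} also derives an adjoint equation
and matches it with the linearized physical dynamics.

Section \ref{sec:main} presents our argument, which replaces the comparison by the symmetry of one matrix.
Its closest antecedent is the proof of the gradient formula in \citet{sb17},
which exchanges two derivatives of the energy \textit{at equilibrium}.
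\citet{wanjura} express that equilibrium symmetry as Onsager reciprocity,
and symmetric relaxation matrices are classical in linear viscoelasticity \citep{biot}.
Treating parameters as motionless state variables is a textbook device \citep[Chapter V]{hartman}.
What we add is a choice of Jacobian whose symmetry is the whole finite-time theorem,
for the neurons and the parameters at once.


\section{Machine Learning Setting}
\label{sec:setting}

The network has a \textit{state} $s \in \mathbb{R}^n$ and a \textit{parameter} $\theta \in \mathbb{R}^p$.
A data point, fixed throughout, determines an \textit{energy} $E_\theta(s)$ and a \textit{cost} $C_\theta(s)$.
These are arbitrary scalar functions, twice differentiable in $(s,\theta)$.
For a real number $\beta$, the \textit{influence parameter}, we consider the dynamics
\begin{equation}
  \label{eq:dynamics}
  \frac{ds}{dt} = -\frac{\partial E_\theta^\beta}{\partial s}(s),
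  \qquad \text{where} \qquad
  E_\theta^\beta(s) := E_\theta(s) + \beta \, C_\theta(s).
\end{equation}
Its solution at time $t \geq 0$ from the initial state $s$ is written $S_\theta^\beta(s,t)$.\footnote{Solutions
are unique when the second derivatives are continuous. Otherwise any choice of solutions will do.
Their existence up to time $t$, for the initial data that we need, is part of Lemma \ref{lem:linear}.}

Let $\theta_*$ be the current value of the parameter.
Both algorithms begin by running Eq.~\ref{eq:dynamics} with $\beta=0$
until it reaches a \textit{free fixed point} $s_*$, so that
\begin{equation}
  \label{eq:fixed}
  \frac{\partial E_{\theta_*}}{\partial s}(s_*) = 0.
\end{equation}
We use no other property of $s_*$.
It need not be a minimum, and the Hessian of the energy may be singular there.


\section{Recurrent Backpropagation}
\label{sec:rbp}

The \textit{projected cost} is the cost reached after the network has run freely for a time $t$:
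\begin{equation}
  L_\theta(s,t) := C_\theta \left( S_\theta^0(s,t) \right).
\end{equation}
The \textit{error derivatives} are its partial derivatives at the free fixed point,
with $s$ and $\theta$ regarded as independent variables:
\begin{equation}
  \label{eq:bar}
  \overline{S}_t := \frac{\partial L_{\theta_*}}{\partial s}(s_*,t),
  \qquad
  \overline{\Theta}_t := \frac{\partial L_{\theta_*}}{\partial \theta}(s_*,t).
\end{equation}
Recurrent Backpropagation obtains them by integrating linear equations in a side network.
We do not assume these equations. They will come out of the argument (Corollary \ref{cor:rbp}).


\section{Equilibrium Propagation}
\label{sec:ep}

Equilibrium Propagation uses the network itself.
It starts from $s_*$, switches on a small $\beta$, and observes the motion that follows.
The \textit{temporal derivatives} are the rescaled measurements
\begin{align}
  \label{eq:tilde-s}
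  \widetilde{S}_t & := - \lim_{\beta \to 0} \frac{1}{\beta}
  \frac{\partial S_{\theta_*}^\beta}{\partial t}(s_*,t), \\
  \label{eq:tilde-theta}
  \widetilde{\Theta}_t & := \lim_{\beta \to 0} \frac{1}{\beta} \left(
  \frac{\partial E_{\theta_*}^\beta}{\partial \theta} \left( S_{\theta_*}^\beta(s_*,t) \right)
  - \frac{\partial E_{\theta_*}^0}{\partial \theta}(s_*) \right).
\end{align}
The first records the velocity of the neurons.
The second is the gradient estimate obtained by stopping at time $t$.


\section{One Symmetric Matrix Contains Both Processes}
\label{sec:main}

\subsection{Response Matrix}

Gather the three variables into $w := (s,\theta,\beta)$, and set
\begin{equation}
  F(w) := E_\theta^\beta(s), \qquad
  Pw := (s,0,0), \qquad
  w_* := (s_*,\theta_*,0), \qquad
  H := \nabla^2 F(w_*).
\end{equation}
Since $\theta$ and $\beta$ do not move, Eq.~\ref{eq:dynamics} reads $\frac{dw}{dt} = -P \nabla F(w)$.
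Its flow is $\varphi_t(w) := \big( S_\theta^\beta(s,t),\theta,\beta \big)$.
Along this flow, the full gradient of $F$ is
\begin{equation}
  \label{eq:G}
  G_t(w) := \nabla F \left( \varphi_t(w) \right)
  = \left(
  - \frac{\partial S_\theta^\beta}{\partial t}(s,t), \;\;
  \frac{\partial E_\theta^\beta}{\partial \theta} \left( S_\theta^\beta(s,t) \right), \;\;
  C_\theta \left( S_\theta^\beta(s,t) \right)
  \right).
\end{equation}
Here the first block comes from Eq.~\ref{eq:dynamics},
and the last from $\frac{\partial F}{\partial \beta} = C$.
We call the Jacobian of $G_t$ at $w_*$ the \textit{response matrix} and write it $M_t$.

\begin{thm}[Symmetry of the Response]
  \label{thm:symmetry}
  For every $t \geq 0$, the response matrix exists, equals $H e^{-tPH}$, and is symmetric.
\end{thm}

The main theorem of \citet{sb19} follows by comparing the last row of $M_t$ with its last column.

\begin{thm}[Equivalence of the Two Processes]
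  \label{thm:main}
  For every $t \geq 0$, the derivatives and limits in Eq.~\ref{eq:bar}--\ref{eq:tilde-theta} exist, and
  \begin{equation}
    \overline{S}_t = \widetilde{S}_t,
    \qquad
    \overline{\Theta}_t = \widetilde{\Theta}_t.
  \end{equation}
\end{thm}

Appendix \ref{app:main} contains both proofs.
The row and the column can be understood as two experiments.
To measure the row, one perturbs each neuron and each parameter in turn and watches the cost.
To measure the column, one perturbs $\beta$ alone and watches all the neurons and synapses.
Symmetry says that the two experiments return the same numbers.

\subsection{Two Consequences}

The equations of the side network, which the original proof establishes first,
can now be read from the formula for $M_t$ (Appendix \ref{app:rbp}).

\begin{cor}[Recurrent Backpropagation]
  \label{cor:rbp}
  With all derivatives of $E$ and $C$ taken at $(s_*,\theta_*)$,
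  \begin{equation}
    \label{eq:rbp}
    \overline{S}_0 = \frac{\partial C}{\partial s}, \qquad
    \overline{\Theta}_0 = \frac{\partial C}{\partial \theta}, \qquad
    \frac{d \overline{S}_t}{dt} = - \frac{\partial^2 E}{\partial s^2} \cdot \overline{S}_t, \qquad
    \frac{d \overline{\Theta}_t}{dt} = - \frac{\partial^2 E}{\partial \theta \partial s} \cdot \overline{S}_t.
  \end{equation}
\end{cor}

The argument also applies to the iteration $w \mapsto w - \epsilon P \nabla F(w)$.
After $k$ steps the chain rule gives the response matrix $H(I-\epsilon PH)^k$,
a combination of the symmetric matrices $H(PH)^j$.
Theorem \ref{thm:main} therefore holds in discrete time, with the velocity replaced by $(s_{k+1}-s_k)/\epsilon$.
This recovers the equality of \citet{ernoult}, with their parameter updates summed over the first $k$ steps.


\section{Conclusion}

The equivalence of the two algorithms is the symmetry of $H e^{-tPH}$.
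The proof uses no backward or adjoint equation and no comparison of differential systems,
and it treats states and parameters in a single step.
It also differentiates the flow only once, at one point,
whereas the original proof passes through second derivatives of the projected cost.

The two restrictions of the theorem remain, and each has a visible role.
The energy function makes $H$ symmetric.
Starting at a fixed point keeps the Hessian constant along the free trajectory,
so that every product $HPH \cdots PH$ reads the same in both directions.


\appendix
\part*{Appendix}

\section{Symmetry and Equivalence - Proof}
\label{app:main}

We use two facts of calculus.
The Hessian of a twice differentiable function is symmetric \citep[8.12.2]{dieudonne}.
At a point where a vector field vanishes and has Jacobian $A$,
its flow at time $t$ has Jacobian $e^{tA}$ (reproved in Appendix \ref{app:linear}).

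\begin{proof}[Proof of Theorem \ref{thm:symmetry}]
  By Eq.~\ref{eq:fixed}, the vector field $-P \nabla F$ vanishes at $w_*$, where its Jacobian is $-PH$.
  So $\varphi_t$ fixes $w_*$ and has Jacobian $e^{-tPH}$ there.
  The chain rule for $G_t = \nabla F \circ \varphi_t$ gives
  \begin{equation}
    M_t = H e^{-tPH} = H - t \, HPH + \frac{t^2}{2!} \, HPHPH - \cdots
  \end{equation}
  Each term is a palindrome in the symmetric matrices $H$ and $P$, and so equals its transpose.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  The last row of $M_t$ is the gradient at $w_*$ of the last entry of Eq.~\ref{eq:G}.
  For $\beta=0$ this entry is $L_\theta(s,t)$,
  so the row begins with $(\overline{S}_t,\overline{\Theta}_t)$.

  The last column of $M_t$ is
  $\lim_{\beta \to 0} \frac{1}{\beta} \big( G_t(s_*,\theta_*,\beta) - G_t(w_*) \big)$.
  The first two blocks of $G_t(w_*) = \nabla F(w_*)$ are $0$ and
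  $\frac{\partial E_{\theta_*}^0}{\partial \theta}(s_*)$,
  so by Eq.~\ref{eq:G} the column begins with $(\widetilde{S}_t,\widetilde{\Theta}_t)$.

  Since $M_t$ is symmetric, the row and the column agree.
\end{proof}


\section{Linearization at a Fixed Point - Proof}
\label{app:linear}

The following standard fact concerns arbitrary vector fields.
We include it to show that no regularity is needed beyond that of section \ref{sec:setting}.
The fixed point is placed at the origin.

\begin{lem}
  \label{lem:linear}
  Let $f(w) = Aw + r(w)$ be continuous near $0$, with $r(w) = o(\norm{w})$, and fix $t \geq 0$.
  Every solution of $\dot{w} = f(w)$ with $w(0)$ small enough extends to $[0,t]$, and
  $w(t) = e^{tA} w(0) + o(\norm{w(0)})$.
\end{lem}

\begin{proof}
  On some ball around $0$ we have $\norm{f(w)} \leq K \norm{w}$.
  Hence $\norm{w(u)} \leq e^{Ku} \norm{w(0)}$ while the solution stays in this ball,
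  which for small $w(0)$ it therefore does up to time $t$.
  Integrating the derivative of $u \mapsto e^{(t-u)A} w(u)$ and using this bound, we get
  \[
    w(t) - e^{tA} w(0) = \int_0^t e^{(t-u)A} \, r(w(u)) \, du = o(\norm{w(0)}). \qedhere
  \]
\end{proof}


\section{Recurrent Backpropagation - Proof}
\label{app:rbp}

\begin{proof}[Proof of Corollary \ref{cor:rbp}]
  From $M_t = H e^{-tPH}$ we get $M_0 = H$ and $\frac{d}{dt} M_t = -HP M_t$.
  The last column of $M_t$ begins with $(\overline{S}_t,\overline{\Theta}_t)$,
  and $P$ maps it to $(\overline{S}_t,0,0)$.
  Taking the first two blocks of the last column in these two matrix identities gives Eq.~\ref{eq:rbp}.
\end{proof}

\end{document}
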